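# Beyond the Canonical Path: An $O(\log\log n)$-Approximation for Probing Correlated Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

A routing engine holds $n$ candidate paths with random, correlated lengths, and a *probe* reveals one length. The goal is to find the shortest path with probability $1-\delta$ using few probes. Earlier work handles correlation by assuming that one *canonical* path, once probed, makes all other lengths independent. We ask what can be done when the lengths follow an arbitrary tree graphical model or, more generally, a model of bounded treewidth. We give a polynomial-time policy whose expected number of probes is within a factor $O(\log\log n)$ of the best fully adaptive policy. It fails with probability at most $(1+\eta)\delta$, for any fixed $\eta>0$. On trees of bounded depth, which include the canonical path model, the factor is constant.

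## 1 Introduction

Routing engines choose among candidate routes using predicted travel times, which they can check against a live traffic server at some cost in latency. Bhaskara, Gollapudi, Kollias and Munagala [2020] formalized this as a probing problem. For independent path lengths, they gave a greedy policy that is within a polylogarithmic factor of optimal and increases the failure probability by a constant factor.

Real routes are correlated. To apply their policy to traffic data, Bhaskara et al. first probe one canonical path and treat the remaining lengths as conditionally independent. This amounts to a tree graphical model of depth two.

Congestion can have more layers than that. There may be a city-wide effect, then an effect for each bridge, then one for each approach to a bridge. Each layer has its own canonical paths, and probing them all may cost far more than the optimum. The policy must decide which paths to probe for what they say about *other* paths, and this depends on what it has already seen. In this paper we ask: **how well can the optimal policy be approximated when the graphical model is an arbitrary tree?**

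### 1.1 Model and Results

The lengths $X_1,\dots,X_n$ follow a known graphical model of treewidth $w$. A policy probes paths adaptively, in any order, and *fails* if it stops without having probed the shortest one. Let $\mathrm{OPT}(\delta)$ be the least expected number of probes of a policy that fails with probability at most $\delta$.

**Approximation Guarantee.** For any fixed $\eta>0$, we give a policy that fails with probability at most $(1+\eta)\delta$ and makes
$$O\big((w+1)\log\log n\big)\cdot \mathrm{OPT}(\delta)$$
probes in expectation (Theorem 2.1). The factor does not depend on $\delta$, on the number of possible lengths, or on the strength of the correlations. On a tree of depth $h\ge2$, it is also $O(\log h)$.

**Techniques.** The obvious way to iterate the canonical path idea is to probe a fixed hierarchy of balanced separators from the top down. This can lose a factor $\Omega(\log n)$ even when all lengths are deterministic. We avoid the loss in three steps.

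First, we define a surrogate cost by letting each piece of the tree know the shortest length outside it. The surrogate can be computed by dynamic programming and gives a lower bound on the optimum. However, the probe it recommends depends on a number that a real policy does not know.

Second, we show that $O(\log n)$ recommendations per piece cover all values of that number that matter. A weighted centroid rule serves them simultaneously, delaying each by $O(\log\log n)$ steps. These delays add up across the levels of the recursion and do not multiply.

Third, we follow the resulting plan wherever the posterior gives it a constant probability of being needed.

**Scope.** We seek an exact shortest path, as in the traffic experiments of Bhaskara et al. We do not compete with policies that are allowed an additive tolerance $\epsilon>0$. Our failure probability is taken over the whole run, whereas they bound it at every termination. Section 3 shows that under their requirement, probing the canonical path first can itself lose a factor $\Omega(\delta n)$.

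### 1.2 Related Work

**Probing Independent Values.** Besides Bhaskara et al. [2020], the closest work is that of Al-Thani and Nagarajan [2025]. They give a 4-approximation for finding an approximate minimum with certainty under unit costs, using a probing order fixed in advance. Chaplick et al. [2020] study exact minimizers with nonuniform costs. Both assume independence. On a Markov chain, every fixed order can lose a factor $\Omega(n/\log n)$ (Example 1).

**Probing Correlated Values.** Chawla et al. [2021] approximate the adaptive optimum for Pandora's box under explicitly listed scenarios and under mixtures of product distributions. Ghuge et al. [2026] study certification of Boolean functions under correlations. Index policies are known for search on trees that must be explored from the root or along a frontier [Keller and Oldale, 2003, Choo et al., 2025, Zhang, 2026]. Our benchmark has no such restriction. Krause and Guestrin [2009] optimize observations on chains for rewards that are sums of local terms, and the probability of finding the minimum is not of that form. We know of no earlier nontrivial guarantee against the fully adaptive optimum for our problem, even on Markov chains.

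**Search Trees and Relaxations.** The restriction to subtrees with at most two boundary nodes comes from the Steiner-closed search trees of Bose et al. [2020]. Berendsohn and Kozma [2022] used it for dynamic programming. Weighted centroid search is classical; see Berendsohn et al. [2023]. In those problems each query reveals which side holds the target, which a probe here need not do. Our surrogate is an information relaxation in the spirit of Brown et al. [2010]. Summarizing all alternatives by a single number goes back to Weitzman [1979] and Whittle [1980].

## 2 Graphical Model for Path Lengths

Each $X_j$ takes values in a finite set $\Lambda$. We are given a tree $T$ with at most $n$ nodes. Each node $u$ has a *bag* $B_u$ of at most $w+1$ paths, and the nodes whose bags contain a given path form a nonempty connected set. The joint law is
$$\Pr[X=x]\ \propto\ \prod_{u\in T} f_u(x_{B_u}),$$
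where the $f_u$ are given tables of nonnegative integers. Conditioning on predictions with independent errors contributes one factor per path and preserves this form, so we do not mention predictions again.

We say that $T$ has *height* $h$ if its nodes are assigned levels in $\{1,\dots,h\}$ so that every connected set has a unique node of smallest level, called its *top*. Depth from a root is one such assignment. Centroid decomposition always gives one with $h\le \log_2 n+1$.

### 2.1 Adaptive Probing Policies

Ties between lengths are broken by path index, so there is a unique shortest path $J$. A policy fails if it does not probe $J$. The minimum defining $\mathrm{OPT}(\delta)$ ranges over all adaptive, possibly randomized, policies. We prove the following.

**Theorem 2.1.** *Let $\delta\in(0,1/2]$ and $\eta\in(0,1]$, and let $T$ have height $h$. The deterministic policy* SPLIT *(Algorithm 1) fails with probability at most $(1+\eta)\delta$, and its expected number of probes is*
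$$O\big(\eta^{-3}(w+1)\log (2h)\big)\cdot \mathrm{OPT}(\delta).$$
*Its running time is polynomial in $|\Lambda|^{w+1}$ and the input length.*

### 2.2 Background: Cells of a Tree

Rank the $K=n|\Lambda|$ pairs (length, path index) lexicographically, and call the rank of $(X_j,j)$ the *key* of path $j$. Assign each path a *home*, which is any one node whose bag contains it. For $A\subseteq T$, let $M_A$ be the smallest key of a path whose home is in $A$, or $K+1$ if there is none. Let $u^*$ be the home of $J$.

Write $Z_A$ for the lengths of all paths in the bags of $A$. To *reveal* a node is to probe its whole bag. Revealing $u^*$ guarantees success. Let $\partial C$ be the set of nodes outside $C$ that are adjacent to $C$. The product form gives the standard *Markov property*: conditioned on $Z_S$, the vectors $Z_C$ for the components $C$ of $T\setminus S$ are independent, and the law of $Z_C$ depends only on $Z_{\partial C}$.

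**Definition 2.2** (after Bose et al. [2020])**.** *A* cell *is a nonempty connected set $C\subseteq T$ with $|\partial C|\le2$. Let $v\in C$.*

- *If $|\partial C|\le1$, let $\mathrm{cut}(C,v)=\{v\}$.*
- *If $\partial C=\{a,b\}$, let $\mathrm{cut}(C,v)=\{v,c\}$. Here $c\in C$ is the median of $a,b,v$, the unique node that lies on the tree path between each two of them.*

*We write $C/v$ for the family of components of $C\setminus\mathrm{cut}(C,v)$.*

**Claim 1.** *Every member of $C/v$ is a cell. Every cell $D\subseteq C$ with $v\notin D$ is contained in a member of $C/v$.*

*Proof.* Both statements are clear if $|\partial C|\le1$, so let $\partial C=\{a,b\}$. The neighbors of a member of $C/v$ lie in $\{a,b,v,c\}$. If two of them differed from $c$, the tree path between those two would avoid $c$, which is impossible. This proves the first statement.

For the second, it suffices to show that $c\notin D$. Otherwise the paths from $c$ to $a$, $b$ and $v$ share only $c$ and all end outside $D$, so $|\partial D|\ge3$. $\square$

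### 2.3 Surrogate Cost Function

Fix a penalty $\lambda>0$ for failure. Let $C$ be a cell, $z$ a value of $Z_{\partial C}$ with positive probability, and $\tau\in\{1,\dots,K+1\}$ a *threshold*. By induction on $|C|$, define
$$\begin{aligned}
P(C,z,\tau)&=\lambda\Pr[M_C<\tau\mid Z_{\partial C}=z],\\
Q_v(C,z,\tau)&=\mathbb E\Big[\sum_{D\in C/v}G\big(D,Z_{\partial D},\min\{\tau,M_{C\setminus D}\}\big)\ \Big|\ Z_{\partial C}=z\Big],\\
G(C,z,\tau)&=\min\Big\{P(C,z,\tau),\ 1+\min_{v\in C}Q_v(C,z,\tau)\Big\}.
\end{aligned}$$
The threshold stands for the best key outside $C$. We may abandon $C$ and risk the penalty, or pay one unit to split it.

To evaluate these functions at the true threshold, let $\tau_C=M_{T\setminus C}$ and define the random variables
$$g(C)=G(C,Z_{\partial C},\tau_C),\qquad q(C,v)=Q_v(C,Z_{\partial C},\tau_C).$$
Both are measurable with respect to $\mathcal F_C=\sigma(Z_{T\setminus C})$, and $g(T)$ is a constant. Note that $\mathcal F_C\subseteq\mathcal F_D$ when $D\subseteq C$. For a family $\mathcal R$ of cells, put $g(\mathcal R)=\sum_{D\in\mathcal R}g(D)$. The Markov property gives
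$$q(C,v)=\mathbb E[g(C/v)\mid\mathcal F_C],\qquad g(C)=\min\Big\{\lambda\Pr[u^*\in C\mid\mathcal F_C],\ 1+\min_{v\in C}q(C,v)\Big\}.\tag{1}$$

We need three properties. The first relates the surrogate to the optimum.

**Lemma 2.3.** $g(T)\le\mathrm{OPT}(\delta)+\lambda\delta$.

*Proof.* Consider a deterministic policy that makes $N$ probes. Maintain a family of cells, starting from $\mathcal R_0=\{T\}$. If probe $t+1$ is to a path whose home $v$ lies in some $C\in\mathcal R_t$, obtain $\mathcal R_{t+1}$ by replacing $C$ with $C/v$. Otherwise, or if the policy has stopped, let $\mathcal R_{t+1}=\mathcal R_t$.

The homes of the first $t$ probed paths lie outside every $C\in\mathcal R_t$. Hence each history of the first $t$ probes is an event in $\mathcal F_C$ for each of its cells $C$. Applying (1) on each history gives
$$\mathbb E\,g(\mathcal R_t)\le\Pr[N>t]+\mathbb E\,g(\mathcal R_{t+1}).$$
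In the same way, the final family satisfies
$$\mathbb E\,g(\mathcal R_n)\le\lambda\Pr\big[u^*\in\textstyle\bigcup\mathcal R_n\big]\le\lambda\Pr[\text{failure}].$$
Summing gives $g(T)\le\mathbb E N+\lambda\Pr[\text{failure}]$. Averaging extends this to randomized policies. $\square$

The second property is that splitting a cell in the wrong place never raises the expected surrogate.

**Lemma 2.4.** *Let $\mathcal R$ be a family of disjoint cells contained in a cell $C$.*

*(a) $\mathbb E[g(\mathcal R)\mid\mathcal F_C]\le g(C)$.*

*(b) If $v\in C$ lies in no member of $\mathcal R$, then $\mathbb E[g(\mathcal R)\mid\mathcal F_C]\le q(C,v)$.*

*Proof.* We use induction on $|C|$ and prove (b) first. By Claim 1, every member of $\mathcal R$ lies in a member of $C/v$. Applying (a) to each of these smaller cells gives
$$\mathbb E[g(\mathcal R)\mid\mathcal F_C]\le\mathbb E[g(C/v)\mid\mathcal F_C]=q(C,v).$$

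For (a), we bound the left side by each option in (1). Since $g(D)\le\lambda\Pr[u^*\in D\mid\mathcal F_D]$ and the members of $\mathcal R$ are disjoint, the left side is at most $\lambda\Pr[u^*\in C\mid\mathcal F_C]$.

Now fix $v\in C$. If some $D\in\mathcal R$ contains $v$, replace it with $D/v$. Call the resulting family $\mathcal R'$. The inequality $g(D)\le1+q(D,v)$ and part (b) give
$$\mathbb E[g(\mathcal R)\mid\mathcal F_C]\le1+\mathbb E[g(\mathcal R')\mid\mathcal F_C]\le1+q(C,v).\qquad\square$$

The inequalities hold on each atom of $\mathcal F_C$, so they also apply when $\mathcal R$ and $v$ are $\mathcal F_C$-measurable. The third property is monotonicity.

**Lemma 2.5.** *The functions $G$, $Q_v$ and $V:=P-G$ are nondecreasing in $\tau$.*

*Proof.* For $G$ and $Q_v$ this is immediate by induction on $|C|$. For $V$, write $\tau^D=\min\{\tau,M_{C\setminus D}\}$. The event $\{M_C<\tau\}$ is the disjoint union of $\{M_{\mathrm{cut}(C,v)}=M_C<\tau\}$ and the events $\{M_D<\tau^D\}$ for $D\in C/v$. By the Markov property,
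$$(P-Q_v)(C,z,\tau)=\lambda\Pr[M_{\mathrm{cut}(C,v)}=M_C<\tau\mid Z_{\partial C}=z]+\mathbb E\Big[\sum_{D\in C/v}V(D,Z_{\partial D},\tau^D)\ \Big|\ Z_{\partial C}=z\Big].$$
By induction the right side is nondecreasing in $\tau$. Hence so is $V=\max\{0,\ \max_v(P-Q_v)-1\}$. $\square$

Let $\theta(C,z)$ be the smallest threshold with $V(C,z,\tau)>0$, or $\infty$ if there is none. We call $C$ *active* if $\tau_C\ge\theta(C,Z_{\partial C})$. By Lemma 2.5, an active cell has $g(C)=1+\min_v q(C,v)$, and an inactive cell has $g(C)=\lambda\Pr[u^*\in C\mid\mathcal F_C]$.

### 2.4 Splitting without Knowing the Threshold

The best place to split an active cell depends on $\tau_C$, which a policy does not know. We now choose the splits without it.

**Candidates.** Given $C$ and $z=Z_{\partial C}$, define at most $2h$ *candidate* nodes. One is the top of $C$. For each $i=2,\dots,2h$, let $t_i$ be the largest threshold $\tau\ge\theta(C,z)$ with $G(C,z,\tau)\le i/2$. If $t_i$ exists, add as a candidate a node $v_i$ minimizing $Q_v(C,z,t_i)$. Here and below, ties are broken by a fixed rule.

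**Claim 2.** *If $C$ is active and $g(C)\le h$, then some candidate $v$ satisfies $q(C,v)\le g(C)-\frac12$.*

*Proof.* Let $i=\lceil2g(C)\rceil$, which lies in $\{2,\dots,2h\}$. Then $t_i$ exists and $t_i\ge\tau_C$. By Lemma 2.5,
$$q(C,v_i)\le Q_{v_i}(C,z,t_i)=G(C,z,t_i)-1\le \tfrac i2-1\le g(C)-\tfrac12.\qquad\square$$

**The Hierarchy.** We define a random rooted tree $\mathcal H$ of cells, with root $T$. Each cell $C$ in it has a weight function $\mu_C$ on its nodes. At the root, candidates have weight $1$ and all other nodes have weight $0$.

Let $s(C)$ be a weighted centroid of $C$, so that each component of $C\setminus\{s(C)\}$ has weight at most $\mu_C(C)/2$. The children of $C$ are the cells $D\in C/s(C)$, with weights
$$\mu_D(v)=\tfrac32\,\mu_C(v)+\mathbf 1[v\text{ is a candidate of }D],\qquad v\in D.$$
Thus a candidate gains weight for as long as it waits. Let $\rho=\lfloor\log_{3/2}(8h)\rfloor+1$.

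**Claim 3.** *A candidate of $C$ lies in at most $\rho$ cells of the subtree of $\mathcal H$ rooted at $C$. Moreover, $\mathcal H$ has at most $h\rho$ distinct depths.*

*Proof.* Every cell has total weight at most $8h$, by induction, since $\frac32\cdot\frac12\cdot8h+2h=8h$. Siblings are disjoint, so the cells containing a given node form a chain. If a candidate of $C$ lies in a cell $r$ steps below $C$, its weight there is at least $(3/2)^r$. Hence $r\le\rho-1$.

In particular, a cell $\rho$ steps below $C$ does not contain the top of $C$. Its smallest level is therefore strictly larger, and there are only $h$ levels. $\square$

Call a cell of $\mathcal H$ *reached* if all its proper ancestors are active. Let $\mathcal O$ be the set of reached active cells and $\mathcal D$ the set of reached inactive cells. An ideal process that knew all thresholds would split the cells of $\mathcal O$ and drop those of $\mathcal D$.

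Whether a given chain $T=C_0\supset\dots\supset C_d=C$ occurs in $\mathcal H$ depends only on the boundary values of its cells. Their activity and their values of $g$ and $q$ are determined by $Z_{T\setminus C}$. All of these quantities are therefore $\mathcal F_C$-measurable, a fact we use throughout the next proof.

**Theorem 2.6.** *We have $\lambda\Pr[u^*\in\bigcup\mathcal D]\le g(T)$ and $\mathbb E|\mathcal O|\le3\rho\,g(T)$.*

*Proof.* Let $a_d$ and $b_d$ be the expected sums of $g(C)$ over the cells of depth $d$ in $\mathcal O$ and in $\mathcal D$, respectively. Then $a_0+b_0=g(T)$, and Lemma 2.4(a) gives $a_{d+1}+b_{d+1}\le a_d$. Hence
$$\sum_d b_d\le g(T)\qquad\text{and}\qquad a_d\le g(T)\ \text{ for all }d.$$
Cells of $\mathcal D$ are disjoint and inactive, so $\sum_d b_d=\lambda\Pr[u^*\in\bigcup\mathcal D]$. This is the first assertion.

Call $C\in\mathcal O$ *large* if $g(C)>h$ and *small* otherwise. By Claim 3, the expected number of large cells is at most $\sum_d a_d/h\le\rho\,g(T)$.

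To count small cells, we place *tokens* on nodes, working down from the root. If a cell of $\mathcal O$ holds a token at $v$, then its child containing $v$, if there is one, inherits the token. A small cell that inherits no token creates one, at a candidate given by Claim 2. So each cell holds at most one token, and every small cell holds one. The token held by $C$, and whether $C$ created it, are $\mathcal F_C$-measurable.

For a reached cell $C$, let $\phi(C)=q(C,v)$ if it inherits a token at $v$, and $\phi(C)=g(C)$ otherwise. We claim that for $C\in\mathcal O$,
$$\mathbb E\Big[\sum_{D\in C/s(C)}\phi(D)\ \Big|\ \mathcal F_C\Big]\le\phi(C)-\tfrac12\,\mathbf 1[C\text{ creates a token}].\tag{2}$$

If $C$ holds no token, this is Lemma 2.4(a). Suppose that it holds a token at $v$. Form $\mathcal R$ from $C/s(C)$ by replacing the member $D$ containing $v$, if there is one, with $D/v$. By (1), the left side of (2) equals $\mathbb E[g(\mathcal R)\mid\mathcal F_C]$, which is at most $q(C,v)$ by Lemma 2.4(b). If the token was inherited, then $q(C,v)=\phi(C)$. If $C$ created it, then $q(C,v)\le g(C)-\frac12=\phi(C)-\frac12$. This proves (2).

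Let $e_d$ be the expected sum of $\phi$ over reached cells of depth $d$. Since $\phi\ge0$, (2) shows that the expected number of tokens created at depth $d$ is at most $2(e_d-e_{d+1})$. As $e_0=g(T)$, at most $2g(T)$ tokens are created in expectation. By Claim 3, each is held by at most $\rho$ cells. The expected number of small cells is thus at most $2\rho\,g(T)$. $\square$

### 2.5 The SPLIT Algorithm

A real policy can follow $\mathcal H$, because it has revealed the boundary of every cell it meets. It cannot tell whether such a cell belongs to $\mathcal O$, so it uses the posterior probability of that event. Below, $\psi$ denotes the observations so far.

---

**Algorithm 1** SPLIT

---

1: Input: the graphical model, parameters $\delta,\eta$
2: $\lambda\leftarrow$ the first of $1,2,4,\dots$ for which $g(T)\le(1+\eta/2)\lambda\delta$
3: $\gamma\leftarrow\eta^2/64$, $\ \mathcal A\leftarrow\{T\}$, $\ \psi\leftarrow\emptyset$
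4: **while** some $C\in\mathcal A$ has $\Pr[C\in\mathcal O\mid\psi]\ge\gamma$ **do**
5:  Reveal the nodes of $\mathrm{cut}(C,s(C))$ and add the observed lengths to $\psi$
6:  Replace $C$ in $\mathcal A$ with its children in $\mathcal H$
7: **end while**
8: Return the shortest probed path

---

At all times $\mathcal A$ consists of the components of the unrevealed part of $T$. When the algorithm stops, each of them is unlikely to be in $\mathcal O$, but there may be many of them. The next lemma shows that those in $\mathcal O$ still carry only a small share of the risk.

**Lemma 2.7.** *For every terminal observation $\psi$, with final family $\mathcal A$,*
$$\Pr\big[u^*\in\textstyle\bigcup(\mathcal A\cap\mathcal O)\mid\psi\big]\le2\sqrt\gamma\,\Pr\big[u^*\in\bigcup\mathcal A\mid\psi\big].$$

*Proof.* All probabilities are conditioned on $\psi$, under which the cells of $\mathcal A$ are independent. Let $S$ be the set of revealed nodes, let $L=M_S$, and put $F(x)=\prod_{C\in\mathcal A}\Pr[M_C\ge x]$. Then $F(1)=1$ and $\Pr[u^*\in\bigcup\mathcal A]=1-F(L)$.

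Consider a key $x<L$ whose path has its home in some $C\in\mathcal A$. No other cell can have minimum $x$. Put
$$p_x=\Pr[M_C=x],\qquad r_x=\Pr[M_C\ge x],\qquad s_x=\Pr[\tau_C>x].$$
Then $F(x)=s_xr_x$ and $F(x+1)=s_x(r_x-p_x)$, so
$$\sqrt{F(x)}-\sqrt{F(x+1)}=\sqrt{s_x}\,\big(\sqrt{r_x}-\sqrt{r_x-p_x}\big)\ge\tfrac12\,p_x\sqrt{s_x}.$$
The event $\{\tau_C>x,\ C\in\mathcal O\}$ is determined outside $C$, so it is independent of $M_C$. By the stopping rule, its probability is at most $\min\{s_x,\gamma\}\le\sqrt{\gamma s_x}$. Therefore
$$\Pr[M_T=x,\ C\in\mathcal O]\le p_x\sqrt{\gamma s_x}\le2\sqrt\gamma\,\big(\sqrt{F(x)}-\sqrt{F(x+1)}\big).$$
Since $F$ is nonincreasing, the sum over these keys is at most $2\sqrt\gamma\,(1-\sqrt{F(L)})\le2\sqrt\gamma\,(1-F(L))$. $\square$

*Proof of Theorem 2.1.* Write $\mathrm{OPT}=\mathrm{OPT}(\delta)$, and note that $1/2\le\mathrm{OPT}\le n$. By Lemma 2.3, the test in line 2 succeeds whenever $\lambda\delta\ge2\,\mathrm{OPT}/\eta$. Either $\lambda=1$ or the test failed at $\lambda/2$, and in both cases $\lambda\delta\le4\,\mathrm{OPT}/\eta$. Hence
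$$g(T)\le(1+\eta/2)\lambda\delta\le6\,\mathrm{OPT}/\eta.\tag{3}$$

Let $p$ be the probability that $u^*$ lies in a cell of the final family $\mathcal A$. This bounds the failure probability. A cell of $\mathcal H$ that is not in $\mathcal O$ is contained in a cell of $\mathcal D$. So Theorem 2.6, Lemma 2.7 and (3) give
$$p\le g(T)/\lambda+2\sqrt\gamma\,p\le(1+\eta/2)\delta+\eta p/4.$$
Since $\eta\le1$, we conclude that $p\le\frac{1+\eta/2}{1-\eta/4}\,\delta\le(1+\eta)\delta$.

In each iteration, the chosen cell belongs to $\mathcal O$ with conditional probability at least $\gamma$, and no cell is chosen twice. The expected number of iterations is therefore at most $\mathbb E|\mathcal O|/\gamma$. An iteration makes at most $2(w+1)$ probes. By Theorem 2.6 and (3), the expected number of probes is at most
$$2(w+1)\cdot\frac{3\rho\,g(T)}{\gamma}=O\big(\eta^{-3}(w+1)\log(2h)\big)\cdot\mathrm{OPT}.$$
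The running time is verified in Appendix A. $\square$

## 3 Traffic Models: Consequences and Limits

A rooted tree graphical model on the paths fits Section 2 with $w=1$. Take the same tree, and let each bag consist of a path and its parent, if it has one.

**Corollary 3.1.** *For any fixed $\eta>0$ and any tree graphical model of depth $h\ge2$, there is a polynomial-time policy that fails with probability at most $(1+\eta)\delta$ and makes $O(\min\{\log h,\log\log n\})\cdot\mathrm{OPT}(\delta)$ probes in expectation. This holds for every $\delta\in[0,1/2]$.*

*Proof.* Only $\delta=0$ needs an argument. Run SPLIT with $\eta=1$ and $\delta'=1/(4W)$, where $W$ is the model's integer normalizing constant. Every possible outcome has probability at least $1/W$, and the policy is deterministic, so it never fails. Also $\mathrm{OPT}(\delta')\le\mathrm{OPT}(0)$, and $\delta'$ has polynomially many bits. $\square$

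In particular, the canonical path model has a constant-factor approximation.

**Adaptivity.** Fixed probing orders do not suffice in this setting.

**Example 1.** *Let $J$ be uniform on $\{1,\dots,n\}$. Set $X_j=1$ for $j<J$, $X_J=0$, and $X_j=2$ for $j>J$. This is a Markov chain, and binary search finds $J$ in $O(\log n)$ probes. In any fixed order, $J$ lies among the first $n/4$ paths with probability at most $1/4$. A policy that follows the order and succeeds with probability $1/2$ therefore makes $\Omega(n)$ probes in expectation.*

**Guarantees at Every Termination.** For an exact shortest path, the criterion of Bhaskara et al., read conditionally on the observations, is
$$\Pr\big[\min_{j\notin S}X_j\le \min_{j\in S}X_j\ \big|\ \psi\big]\le\delta\quad\text{at every termination},\tag{4}$$
where $S$ is the set of probed paths. A policy satisfying (4) fails with probability at most $\delta$, so our benchmark includes all such policies. SPLIT itself need not satisfy (4). With correlations, extra information can make (4) much harder to meet, even at depth two.

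**Example 2.** *Let the canonical length $X_1$ be $4$ with probability $\delta$ and $3$ otherwise, and let $X_2=1$. If $X_1=3$, the other $m=n-2$ lengths equal $2$. If $X_1=4$, each is independently $0$ with probability $1/m$ and $2$ otherwise.*

*Probing path 2 alone satisfies (4). Now suppose that a policy probes the canonical path first and sees $4$. Until it finds a zero or makes $\lfloor m/2\rfloor$ more probes, the probability of an unprobed zero is at least $1-e^{-1/2}>1/3$. That many probes find a zero with probability at most $1/2$. So the policy needs $\Omega(\delta n)$ expected probes to satisfy (4), even with $1/3$ on the right-hand side.*

## 4 Conclusion

We showed that a single canonical path is not needed for near-optimal probing. Under any graphical model of bounded treewidth, the shortest path can be found with $O(\log\log n)$ times the optimal expected number of probes and almost the same failure probability. We have not optimized the constants or tested the policy on traffic data. Two questions remain open: whether a constant factor is possible on all trees, and whether a similar bound holds against policies that are allowed an additive tolerance $\epsilon>0$.

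## A Running Time

Call an event *simple* if it restricts each $X_j$ to a given subset of $\Lambda$. Such restrictions can be absorbed into the tables $f_u$. Sum-product message passing on $T$ therefore computes the probability of a simple event exactly, in time polynomial in $|\Lambda|^{w+1}$ and the input length. Events of the form $\{Z_A=z\}$ and $\{M_A\ge x\}$ are simple, and so are their intersections.

A cell is determined by its at most two oriented boundary edges, so there are $O(n^2)$ cells. Each has at most $|\Lambda|^{2w+2}$ boundary values and $K+1$ thresholds. Computing $P$ requires the law of $M_C$ given $Z_{\partial C}$. By linearity of expectation, computing $Q_v$ requires only the joint law of $(Z_{\partial D},M_{C\setminus D})$ given $Z_{\partial C}$, separately for each $D\in C/v$. Both are obtained from probabilities of simple events.

The numbers involved have polynomially many bits. Unrolling the recursion expresses $G(C,z,\tau)$ as the expectation, given $Z_{\partial C}=z$, of an integer between $0$ and $n+\lambda$. It is therefore a rational number with denominator at most the model's normalizing constant. By (3), $\lambda=O(n/(\eta\delta))$, so line 2 tries polynomially many values. The weights $\mu_C$ are at most $8h$ and have denominators at most $2^n$.

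Finally, given $\psi$, the ancestors of each $C\in\mathcal A$ and their boundary values are known. The event $\{C\in\mathcal O\}$ is then the intersection of the simple events $\{M_{T\setminus B}\ge\theta(B,Z_{\partial B})\}$, where $B$ ranges over $C$ and its ancestors. So line 4 can be evaluated exactly in polynomial time. Each iteration reveals a new node, so there are at most $n$ iterations. $\square$
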